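# Correlation Functions of Order One in Time-Dependent Matrix Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brézin and Zee proposed that the density and current correlations of a time-dependent $N$ by $N$ hermitean matrix are of order $1/N^2$ and independent of the potential. We show that for a general kinetic term even the order in $N$ is not universal. For their dissipative propagator, with any nonzero damping, there is an even sextic potential for which the connected density correlation remains of order one at every fixed time separation. With suitable polynomial kinetic terms the current correlation is of order one as well. More generally, take any stationary process of sufficiently small amplitude that is continuous in probability and symmetric under sign change and time reversal. We construct local single-trace ensembles whose eigenvalue density is, to any prescribed accuracy on any prescribed finite time interval, a semicircle carried along by that process.

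## I. Introduction

The smoothed correlation between eigenvalues in a one-cut ensemble of hermitean matrices depends on the potential only through the endpoints of the spectrum [1]. Brézin and Zee [2] extended the discussion to matrices depending on time, with distribution
$$
P(\varphi)=\frac1Z\exp\Big\{-N\int_0^T dt\;{\rm Tr}\Big[\tfrac12\varphi K\varphi+V(\varphi)\Big]\Big\}.\tag{1.1}
$$
Here $K$ multiplies the component of frequency $\omega$ by $K(\omega)$. They allowed a general $K$, giving $\omega^2+\gamma|\omega|+m^2$ as one example. For Gaussian $V$ they found density and current correlations of order $N^{-2}$, decaying with the propagator. They proposed that these correlations do not depend on $V$, while noting that their diagrams do not readily prove this for interactions of the form ${\rm Tr}\,V$. We ask how much of the proposal can hold for all $K$ and $V$.

Let us fix the definitions. A *kernel* $K$ is even, continuous and strictly positive, and grows at least like a power of $|\omega|$ greater than one. A *potential* $V$ is a nonconstant even polynomial with positive leading coefficient. Neither depends on $N$ or $T$. Time is periodic with period $T$. Precisely, $P$ has density proportional to $\exp(-N\int{\rm Tr}\,V)$ with respect to the Gaussian measure $P_0$ on continuous paths with
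$$
\langle\varphi_{ij}(t)\varphi_{kl}(0)\rangle_0=\frac{\delta_{il}\delta_{jk}}{N}\,C(t),\qquad C(t)=\frac1T\sum_{\omega\in 2\pi\mathbb Z/T}\frac{e^{i\omega t}}{K(\omega)}.\tag{1.2}
$$
"For $N$ and $T$ large" will mean for all $N\ge N_0$ and $T\ge T_0$, so the two limits may be taken in either order.

Write $\tau=N^{-1}{\rm Tr}$. The eigenvalue density is $\rho(\mu,t)=\tau\,\delta(\mu-\varphi(t))$, and its center is $x(t)=\tau\varphi(t)$. By symmetry $\langle x\rangle=0$, so the connected density correlation $\rho_c$ satisfies
$$
\iint d\mu\,d\nu\;\mu\nu\,\rho_c(\mu,\nu,t)=\langle x(t)x(0)\rangle.\tag{1.3}
$$
The current is defined by $\partial_t\rho+\partial_\mu J=0$. Its smeared correlation is measured by the mean square of
$$
Q_f(t)=\int_0^t ds\int d\mu\,f'(\mu)J(\mu,s)=\tau f(\varphi(t))-\tau f(\varphi(0)).\tag{1.4}
$$

Let $\sigma(\mu)=\frac1{2\pi}\sqrt{(4-\mu^2)_+}$. A real stationary process $X$ defines a rigidly moving semicircle $\rho_X(\mu,t)=\sigma(\mu-X(t))$. We compare two random densities through
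$$
d_\ell(\rho,\rho')=\sup\Big|\Big\langle\prod_{i=1}^\ell\int f_i(\mu)\rho(\mu,t_i)\,d\mu\Big\rangle-\Big\langle\prod_{i=1}^\ell\int f_i(\mu)\rho'(\mu,t_i)\,d\mu\Big\rangle\Big|.\tag{1.5}
$$
The supremum is over $|t_i|\le\ell$ and over *test functions* $f_i$, meaning functions bounded by one with Lipschitz constant at most one.

We prove the following.

**(1.)** *There is an absolute constant $\kappa_0>0$ such that every kernel with*
$$
\kappa(K)\equiv\frac{\min K\ \int K^{-2}\,d\omega}{\int K^{-1}\,d\omega}<\kappa_0\tag{1.6}
$$
*admits a potential of degree six for which, for $N$ and $T$ large,*
$$
\langle x(0)^2\rangle\ge\frac1{64}\int\frac{d\omega}{2\pi K(\omega)}.\tag{1.7}
$$
Thus large $N$ factorization fails.

**(2.)** *Let $K=\omega^2+\gamma|\omega|+m^2$ with any $\gamma>0$ and $m>0$. There are a potential of degree six and a constant $c>0$ such that, for $N$ and $T$ large,*
$$
\langle x(t)x(0)\rangle\ge c-\frac{t}{2N^2},\qquad 0\le t\le T.\tag{1.8}
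$$
*On the other hand, for this kernel and every potential, $\langle Q_f(t)^2\rangle\le t/N^2$ for $0\le t\le T$ and all $f\in C^1$ with $|f'|\le1$.*

**(3.)** *Take the potential*
$$
V_0(\mu)=2\mu^6-20\mu^4+59\mu^2-29.\tag{1.9}
$$
*Let $X(t)=a\cos(t+\theta)$, where $\theta$ is a uniform phase and $a\approx0.256$ solves $15a^4+60a^2=4$. For every $\ell$ and $\epsilon>0$ there is a polynomial kernel such that $d_\ell(\rho,\rho_X)<\epsilon$ for $N$ and $T$ large.*

**(4.)** *There is an absolute constant $r>0$ with the following property. Let $X$ be any stationary process, continuous in probability, with $|X|\le r$, whose law is invariant under $X\to-X$ and under $t\to-t$. For every $\ell$ and $\epsilon>0$ there are a potential and a polynomial kernel such that $d_\ell(\rho,\rho_X)<\epsilon$ for $N$ and $T$ large.*

Every ensemble (1.1) is stationary and has the two symmetries required in (4.). These are therefore the only constraints on small continuous rigid motions of the spectrum, even when the action is local in time.

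Both a nonconvex potential and a departure from the usual kinetic term are needed. For convex $V$, the Brascamp–Lieb inequality [3] gives $\langle x^2\rangle\le C(0)/N^2$ for every kernel. For $K=\omega^2+m^2$ and $T\to\infty$, the eigenvalues are free fermions in their ground state [4], so $\langle x^2\rangle\le\langle\tau\varphi^2\rangle/N\to0$ for every potential. The condition $\gamma>0$ in (1.8) is thus sharp.

Our results have limits. The constants $\kappa_0$ and $r$ are small and have not been optimized. In (3.) and (4.) the kernel depends on $\ell$ and $\epsilon$, and we do not prove that a fixed kernel sustains the motion for infinite time. We leave open quartic potentials and the other kernel named in [2], $\omega^4+\alpha\omega^2+m^2$.

Several departures from the universal formula are known. It changes for spectra with several cuts [5] and for actions containing products of traces [6]. Time-dependent correlations for general $V$ were computed by Eynard [7] for the usual kinetic term, and by Mallick, Téllez and van Wijland [8] for Dyson's dynamics. In these works the smoothed correlation remains of order $N^{-2}$. Symmetry breaking at large $N$ is known when products of traces are put into the action [9], and in reduced gauge theories of several unitary matrices [10]. Rigorous low-temperature results for several hermitean matrices are in [11]. We know of no earlier failure of factorization within (1.1), and of no analogue of (4.).

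Some of our ingredients have precedents. That a kinetic term can generate products of traces is familiar from the fuzzy sphere [12]. Bounding a matrix free energy by the cost of shifting a Gaussian field is in the spirit of [13]. Selecting modulated states through the minima of a kernel in frequency space is a classical idea [14].

In Section II we show how fast modes generate an attractive double-trace interaction. Section III proves (1.) and (2.). Section IV reduces a family of local ensembles to a classical minimization problem and proves (3.). Section V proves (4.), using two elementary constructions given in the Appendix.

## II. Slow plus fast

Suppose that most of the variance of $\varphi$ sits in modes for which $K$ is very large. These modes hardly feel the potential. At a given time they add an independent Gaussian matrix to the remaining slow part of $\varphi$. We are then in the "deterministic plus random" situation of [2].

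We use Pastur's theorem [15] in the following form. Let deterministic hermitean matrices have spectral measures converging weakly to $\alpha$, and add a Gaussian (GUE) matrix $g$ with $\langle\tau g^2\rangle\to1$. Then the spectral measure of the sum converges weakly, in probability, to the free convolution $\alpha\boxplus\sigma$. This is the law of $A+s$, where $A$ has law $\alpha$ and $s$ is a semicircular element free from $A$.

**The energy of the slow part.** Let $m_k$ be the moments of $\alpha$. Summing over planar pairings of the factors $s$ gives
$$
\begin{aligned}
\tau(A+s)^2&=m_2+1,\\
\tau(A+s)^4&=m_4+4m_2+2m_1^2+2,\\
\tau(A+s)^6&=m_6+6m_4+6m_1m_3+3m_2^2+15m_2+15m_1^2+5.
\end{aligned}\tag{2.1}
$$
For the potential (1.9) we obtain
$$
\tau V_0(A+s)=2m_6-8m_4+9m_2+6m_2^2+12m_1m_3-10m_1^2.\tag{2.2}
$$
The last term is the attraction we want. When $A$ is a number $x$, the right side becomes
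$$
W_0(x)=(V_0*\sigma)(x)=2x^6+10x^4-x^2,\tag{2.3}
$$
which is a double well. In general write $A=x+y$ with $x=m_1$ and $\tau y=0$. Expanding (2.2), we find
$$
\tau V_0(A+s)=W_0(x)+6(\tau y^2)^2+\tau\big[y^2H(x,y)\big],\tag{2.4}
$$
where
$$
\begin{aligned}
H&=2y^4+12xy^3+30x^2y^2+40x^3y+30x^4-8y^2-20xy+9\\
&=2(y^2+3xy+2x^2-2)^2+(2xy+4x^2+1)^2+6x^4+8x^2\ \ge\ 0.
\end{aligned}\tag{2.5}
$$
So the slow part prefers to be a nonzero multiple of the unit matrix.

Call a potential *stiff* if $V=V_0+U$, with $U$ an even convex polynomial, possibly zero. Put $W=V*\sigma$. Convexity of the trace function $\tau U$ gives
$$
\tau U(x+s+y)\ge\tau U(x+s)+\tau[U'(x+s)\,y],
$$
and the last term vanishes by freeness. Hence for every stiff potential and every $\alpha$ with finite mean $\bar\alpha$,
$$
\int V\,d(\alpha\boxplus\sigma)\ \ge\ W(\bar\alpha)+6\,({\rm Var}\,\alpha)^2.\tag{2.6}
$$
No further moment assumption is needed. If the left side is finite then, since $s$ is bounded, $\alpha$ has moments up to the degree of $V$, and the computation applies.

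**The basic estimate.** Write $\varphi(t)=\sum_\omega\varphi_\omega e^{i\omega t}$, and define
$$
\|\varphi\|_K^2=\sum_\omega K(\omega)\,\tau(\varphi_\omega\varphi_\omega^\dagger),\qquad v=\frac1T\sum_\omega\frac1{K(\omega)},\qquad w=\frac1T\sum_\omega\frac1{K(\omega)^2}.\tag{2.7}
$$
The Gaussian action is $\frac12N^2T\|\varphi\|_K^2$. A frequency is called slow if $K(\omega)\le M\equiv w^{-1/3}$, and fast otherwise. Accordingly $\varphi=\varphi_s+\varphi_f$, and we set $\xi(t)=\tau\varphi_s(t)$. A bar over a function of time denotes its average over a period.

Fix a stiff potential, and consider a sequence of triples $(K,N,T)$ with
$$
N\to\infty,\qquad v\to1,\qquad w\to0.\tag{2.8}
$$
Suppose we have uniformly bounded real trigonometric polynomials $z$ of period $T$, the trial functions, with
$$
\limsup\Big[\tfrac12\|z\|_K^2+\overline{W(z)}\Big]\le E<\infty.\tag{2.9}
$$

*Then $\langle\xi(0)^2\rangle$ is bounded and $\langle(x(0)-\xi(0))^2\rangle\to0$. Along a subsequence $\xi(0)$ converges in law to a variable $X_0$, and there is a random variable $D\ge0$ such that*
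$$
\limsup\tfrac12\langle\|\xi\|_K^2\rangle+\langle W(X_0)\rangle+6\langle D^2\rangle\le E.\tag{2.10}
$$
*If $D=0$ almost surely, then along this subsequence*
$$
\Big\langle\sup_f\big|\tau f(\varphi(0))-(f*\sigma)(\xi(0))\big|\Big\rangle\to0,\tag{2.11}
$$
*the supremum being over test functions.*

To prove this, let $N^2TS$ be the relative entropy of $P$ with respect to $P_0$. By the Gibbs variational principle, $P$ minimizes relative entropy plus the mean of $N\int{\rm Tr}\,V$. Compare it with $P_0$ shifted by $z(t)$ times the unit matrix, whose relative entropy is $\frac12N^2T\|z\|_K^2$. Since the mean GUE moments converge to those of $\sigma$,
$$
S+\langle\tau V(\varphi(0))\rangle\le\tfrac12\|z\|_K^2+\overline{\langle\tau V(z+\varphi)\rangle_0}\le E+o(1).\tag{2.12}
$$
As $S\ge0$, both $S$ and $\langle\tau\varphi(0)^2\rangle$ are bounded.

Next we use Talagrand's inequality [16], in the form given by its coordinatewise proof. Let $(y_1,y_2,\dots)$ have a positive density and relative entropy $\mathcal H$ with respect to independent standard Gaussians. Let $g_i$ be the image of $y_i$ under the increasing map that sends its conditional law, given $y_1,\dots,y_{i-1}$, to the standard Gaussian. Then the $g_i$ are independent standard Gaussians, $(g_i)_{i>n}$ is independent of $(y_i)_{i\le n}$ for every $n$, and $\sum_i\langle(y_i-g_i)^2\rangle\le2\mathcal H$.

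Apply this to the normalized real Fourier coordinates of $\varphi$, listing the finitely many slow ones first. We obtain a field $g=g_s+g_f$ with law $P_0$, such that $g_f$ is independent of $\varphi_s$ and
$$
\langle\|\varphi-g\|_K^2\rangle\le2S.\tag{2.13}
$$

There are at most $M^2Tw$ slow frequencies, and each contributes $1/T$ to $\langle\|g_s\|_K^2\rangle$. So this quantity is at most $w^{1/3}$. Since $\|\xi\|_K\le\|\varphi_s\|_K\le\|\varphi-g\|_K+\|g_s\|_K$, we get
$$
\tfrac12\langle\|\xi\|_K^2\rangle\le S+o(1).\tag{2.14}
$$

On the fast modes $K>M$, so (2.13) gives $\overline{\langle\tau(\varphi_f-g_f)^2\rangle}\le2S/M$. The same bound then holds at some particular time. Since $P$ and $P_0$ are stationary, we may translate the coupling so that this time is zero:
$$
\big\langle\tau\big(\varphi(0)-\varphi_s(0)-g_f(0)\big)^2\big\rangle\le 2S/M\to0.\tag{2.15}
$$
The slow frequencies contribute at most $Mw=w^{2/3}$ to $v$. Hence $g_f(0)$ is a GUE matrix, independent of $\varphi_s(0)$, with $\langle\tau g_f(0)^2\rangle\to1$. It follows that $\langle\tau\varphi_s(0)^2\rangle$ is bounded, and so is $\langle\xi(0)^2\rangle$. Also $\langle(\tau g_f(0))^2\rangle\le v/N^2$, so $x(0)-\xi(0)\to0$ in mean square.

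The bound on second moments makes the random spectral measures of $\varphi_s(0)$ tight in the Wasserstein metric $W_1$. Along a subsequence they converge in law to a random measure $\alpha$. Put $X_0=\bar\alpha$ and $D={\rm Var}\,\alpha$.

Apply Pastur's theorem conditionally on $\varphi_s$. The error in (2.15) is harmless by the Hoffman–Wielandt inequality, which bounds the mean square difference of the ordered eigenvalues of $A$ and $B$ by $\tau(A-B)^2$. Thus the spectral measures of $\varphi_s(0)$ and $\varphi(0)$ converge jointly in law to $(\alpha,\alpha\boxplus\sigma)$. As $V$ is bounded below, Fatou's lemma and (2.6) give
$$
\liminf\langle\tau V(\varphi(0))\rangle\ge\langle W(X_0)\rangle+6\langle D^2\rangle.
$$
With (2.12) and (2.14) this proves (2.10). If $D=0$, then $\alpha\boxplus\sigma$ is the semicircle centered at $X_0$, and the joint convergence gives (2.11).

## III. Density-density correlations

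We first prove (1.). Replacing $\varphi(t)$ by $c^{-1}\varphi(bt)$ changes the data of the ensemble according to
$$
K(\omega)\to bc^2K(\omega/b),\qquad V(\mu)\to bV(c\mu),\qquad T\to T/b.\tag{3.1}
$$
This leaves $\kappa$ and the inequality (1.7) unchanged. We may therefore assume
$$
\int\frac{d\omega}{2\pi K}=1,\qquad \min K=\sqrt\kappa,\qquad\text{and hence}\qquad\int\frac{d\omega}{2\pi K^2}=\sqrt\kappa.\tag{3.2}
$$
In this normalization we take $V=V_0$.

If (1.) were false, there would be a sequence of such kernels with $\kappa\to0$, each having $\langle x(0)^2\rangle<1/64$ for some $N$ and $T$ as large as we please. For a fixed kernel, $v$ and $w$ converge to the integrals in (3.2) as $T\to\infty$. So we can arrange (2.8), and also that some nonzero $\omega_0\in2\pi\mathbb Z/T$ has $K(\omega_0)\le2\sqrt\kappa$. Now
$$
\overline{W_0(a\cos\omega_0t)}=\tfrac58a^6+\tfrac{15}4a^4-\tfrac12a^2.\tag{3.3}
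$$
The trial function $z=\frac14\cos\omega_0t$ therefore satisfies (2.9) with $E=-539/32768<-1/64$. Since $W_0(x)\ge-x^2$, (2.10) gives $\langle X_0^2\rangle>1/64$. But $x(0)$ converges in law to $X_0$ along the subsequence, so Fatou's lemma gives $\langle X_0^2\rangle\le1/64$. This contradiction proves (1.).

If the propagator is proportional to $e^{-u(t)}$ with $u$ real and $u(0)=0$, as in [2], the criterion takes the simple form
$$
\kappa=\frac{\int e^{-2u(t)}\,dt}{\int e^{-u(t)}\,dt}.\tag{3.4}
$$
It is small when the propagator drops quickly and then has a long, low tail. For example, $|\omega|^b+m^2$ has $\kappa=1-1/b$, and is covered for all $b>1$ close enough to one.

We turn to (2.). The mass is immaterial, because a change in $m^2$ can be absorbed into the quadratic term of $V$. For $K=\omega^2+\gamma|\omega|+m^2$ we have
$$
\min K\int K^{-2}d\omega\le2m^2\int_0^\infty\frac{d\omega}{(\gamma\omega+m^2)^2}=\frac2\gamma,\tag{3.5}
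$$
while $\int K^{-1}d\omega\to\infty$ as $m\to0$. So $\kappa\to0$ as $m\to0$, and (1.) supplies a sextic potential with $\langle x(0)^2\rangle\ge c>0$.

It remains to show, for every potential and every $f\in C^1$ with $|f'|\le1$, that
$$
\langle Q_f(t)^2\rangle\le t/N^2,\qquad0\le t\le T.\tag{3.6}
$$
Taking $f(\mu)=\mu$ then gives (1.8). The argument is the standard combination of reflection positivity with a sum rule. The damped oscillator has the spectral representation
$$
\frac1{\omega^2+\gamma|\omega|+m^2}=\frac2\pi\int_0^\infty\frac{\gamma s^2}{(s^2-m^2)^2+\gamma^2s^2}\;\frac{ds}{\omega^2+s^2}.\tag{3.7}
$$
On $[0,T]$ the covariance $C(t)$ is therefore a positive superposition of the functions $e^{-st}+e^{-s(T-t)}$. In particular $C(t+t')$ is a positive semidefinite kernel on $[0,T/2]$.

For a Gaussian measure this implies reflection positivity [17]: $\langle F\,\Theta F\rangle_0\ge0$ for every real square-integrable function $F$ of the field on $[0,T/2]$, where $\Theta$ reverses time. The weight $\exp(-N\int{\rm Tr}\,V)$ is itself of the form $F\,\Theta F$, so $P$ is reflection positive too.

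Let $R(t)=\langle\tau f(\varphi(t))\,\tau f(\varphi(0))\rangle$. Choosing $F=\tau f(\varphi(t))-\tau f(\varphi(t'))$ gives $R(2t)+R(2t')\ge2R(t+t')$. Being continuous, $R$ is convex on $[0,T]$. Since $\langle Q_f(t)^2\rangle=2R(0)-2R(t)$,
$$
\frac{\langle Q_f(t)^2\rangle}t\le\lim_{h\downarrow0}\frac{\langle Q_f(h)^2\rangle}h.\tag{3.8}
$$

To evaluate the limit, put $\Gamma_h=(\varphi(h)-\varphi(0))/\sqrt h$. Under $P_0$ this is a GUE matrix with $\langle\tau\Gamma_h^2\rangle_0\to1$, because $1/K=\omega^{-2}+O(|\omega|^{-3})$. Its covariance with each Fourier mode tends to zero. Thus $(\varphi,\Gamma_h)$ converges in law to $(\varphi,\Gamma)$, with $\Gamma$ an independent GUE matrix.

The variable $Q_f(h)/\sqrt h$ differs from $\tau[f'(\varphi(0))\Gamma_h]$ by a term tending to zero in probability. It is bounded in modulus by $(\tau\Gamma_h^2)^{1/2}$, whose moments are bounded. Finally, $dP/dP_0$ is a bounded continuous function of the path. The limit in (3.8) is therefore $N^{-2}\langle\tau f'(\varphi(0))^2\rangle\le N^{-2}$. This proves (3.6) and completes (2.).

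## IV. Oscillating currents

In the last example the center of the spectrum is random but does not move. To set it in motion we give the kernel narrow minima at nonzero frequencies.

Let $V$ be stiff. Let $\Lambda$ be a nonempty finite symmetric subset of $\omega_1\mathbb Z$, for some $\omega_1>0$, and let $k\ge0$ be an even function on $\Lambda$. For real functions $z(t)=\sum_{\lambda\in\Lambda}z_\lambda e^{i\lambda t}$ define the classical energy
$$
\mathcal E(z)=\tfrac12\sum_{\lambda\in\Lambda}k(\lambda)|z_\lambda|^2+\overline{W(z)}.\tag{4.1}
$$
It attains its minimum, since $W$ grows at least quadratically. We shall prove the following reduction.

*For every $\ell$ and $\epsilon>0$ there is a polynomial kernel such that, for $N$ and $T$ large, $d_\ell(\rho,\rho_X)<\epsilon$ for some stationary process $X$ whose paths minimize $\mathcal E$. The process may depend on $N$ and $T$.*

We need a simple fact about approximation. A bounded even continuous function has even polynomial majorants on $\mathbb R$ that are as close to it as we wish on any given interval $[-A,A]$. Indeed, take an even Weierstrass approximation on $[-3A,3A]$, raise it slightly, and add a high even power of $\omega/2A$.

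For large $n$, apply this to
$$
\tilde K_n(\omega)=\min\Big\{n,\ \min_{\lambda\in\Lambda}\Big(k(\lambda)+\frac1n+n^4|\omega-\lambda|\Big)\Big\}.\tag{4.2}
$$
We get a polynomial majorant $\hat K_n$ within $1/n$ of $\tilde K_n$ for $|\omega|\le2\pi n$. It has $\int d\omega/2\pi\hat K_n>1$. By continuity there is $c_n>0$ such that
$$
K_n=\hat K_n+c_n\prod_{\lambda\in\Lambda}(\omega-\lambda)^2\qquad\text{satisfies}\qquad\int\frac{d\omega}{2\pi K_n}=1.\tag{4.3}
$$
This is a polynomial kernel with $K_n(\lambda)\le k(\lambda)+2/n$ on $\Lambda$. Separating the set where $\tilde K_n=n$ from the wells, we find
$$
\int K_n^{-2}\,d\omega\le\frac{2\pi}n+\frac{2|\Lambda|}{n^3}.\tag{4.4}
$$

Suppose the assertion fails for every $K_n$. Then for each $n$ it fails for some $N$ and $T$ as large as we please, and we can arrange (2.8). As trial function take a fixed minimizer of $\mathcal E$, with $\omega_1$ replaced by the nearest point of $2\pi\mathbb Z/T$. If $T$ is large enough for each $n$, then (2.9) holds with $E=\min\mathcal E$. We pass to the subsequence of Section II.

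For large $n$ the windows $|\omega-\lambda|\le1/n$ are disjoint. We have $K_n\ge k(\lambda)$ on the window around $\lambda$, and $K_n\ge n$ outside all windows. Let $a_\lambda$ be the sum of the Fourier coefficients $\xi_\omega$ over the window around $\lambda$. By stationarity the $\xi_\omega$ are orthogonal in $L^2(P)$. Hence
$$
\sum_\lambda\langle|a_\lambda|^2\rangle\le\langle\xi(0)^2\rangle,\qquad\sum_\lambda k(\lambda)\langle|a_\lambda|^2\rangle\le\langle\|\xi\|_K^2\rangle,\tag{4.5}
$$
and, uniformly for bounded $t$,
$$
\Big\langle\Big|\xi(t)-\sum_\lambda a_\lambda e^{i\lambda t}\Big|^2\Big\rangle\le\frac{t^2}{n^2}\langle\xi(0)^2\rangle+\frac1n\langle\|\xi\|_K^2\rangle\to0.\tag{4.6}
$$

Along a further subsequence the vector $(a_\lambda)$ converges in law. Its limit defines a random trigonometric polynomial $X(t)$ with frequencies in $\Lambda$. By (4.6), the finite-dimensional distributions of $\xi$ converge to those of $X$. So $X$ is stationary and $\langle W(X_0)\rangle=\langle\overline{W(X)}\rangle$. Fatou's lemma, (4.5) and (2.10) now give
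$$
\langle\mathcal E(X)\rangle+6\langle D^2\rangle\le\min\mathcal E.\tag{4.7}
$$
Thus $X$ minimizes $\mathcal E$ and $D=0$, almost surely.

By (2.11) and stationarity, $d_\ell(\rho,\rho_\xi)\to0$. If $f$ is a test function then so is $f*\sigma$, so (4.6) and the convergence of $(a_\lambda)$ give $d_\ell(\rho_\xi,\rho_X)\to0$. This contradicts the assumed failure, and the reduction is proved.

To obtain (3.), take $V=V_0$, $\Lambda=\{1,-1\}$ and $k=0$. By (3.3) the minimizers are $a\cos(t+\theta)$ with $15a^4+60a^2=4$. Stationarity forces $\theta$ to be uniform.

Let us spell out what this means for the current. For $\ell\ge2$, $0\le t\le\ell$ and any test function $f$, the bound $d_\ell(\rho,\rho_X)<\epsilon$ implies
$$
\langle Q_f(t)^2\rangle\ge\Big\langle\big[(f*\sigma)(X(t))-(f*\sigma)(X(0))\big]^2\Big\rangle-4\epsilon.\tag{4.8}
$$
For $f=\tanh$, $t=1$ and small $\epsilon$, the right side is a positive constant. So one fixed local action already has a current correlation of order $N^0$.

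The current of $\rho_X$ is $\dot X\,\sigma(\mu-X)$. If we let $\ell\to\infty$ and $\epsilon\to0$ after $N,T\to\infty$, the correlation smeared in each of $\mu$, $\nu$ and $t$ therefore converges to
$$
\langle J(\mu,t)J(\nu,0)\rangle=a^2\int_0^{2\pi}\frac{d\theta}{2\pi}\,\sin(t+\theta)\sin\theta\;\sigma\big(\mu-a\cos(t+\theta)\big)\,\sigma(\nu-a\cos\theta).\tag{4.9}
$$
At $\mu=\nu$ inside the spectrum this is positive for small $t$. The Gaussian correlation of [2] is instead negative there, and proportional to $1/(Nt)^2$.

## V. Prescribed motion

To prove (4.) we design a classical energy whose minimizers resemble a long sample of $X$. The potential will select a finite set of values, and the kernel will force them to occur in the right order.

**The potential.** In the Appendix we construct $r>0$ and an even continuous function $G$ with $1\le G\le2$ such that
$$
W_0''+G*\sigma\ge0\ \text{ on }\mathbb R,\qquad\text{with equality on }[-2r,2r].\tag{5.1}
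$$
This is the $r$ of (4.).

Let $\Pi$ be a nonnegative, nonconstant, even polynomial. Convolution with $\sigma$ preserves parity and leading terms, so $\Pi=\Pi_1*\sigma$ for an even polynomial $\Pi_1$ with $\Pi_1''$ bounded below. Fix $c>0$ with $c\,\Pi_1''\ge-1$. Take an even polynomial majorant $\hat G$ of $G$, close to $G$ on $[-2-2r,2+2r]$.

Let $U$ be even with $U''=\hat G+c\,\Pi_1''\ge0$, so that $V=V_0+U$ is stiff. Choose the additive constant so that $W(0)=c\,\Pi(0)$. Then $(W-c\,\Pi)''=W_0''+\hat G*\sigma$, and (5.1) gives
$$
W\ge c\,\Pi\ \text{ on }\mathbb R,\qquad W-c\,\Pi\ \text{ as small as we wish on }[-2r,2r].\tag{5.2}
$$
The constant $c$ does not depend on the accuracy.

**The sample.** Fix $\ell$ and a small $\eta>0$. Choose $\delta>0$ so that $\langle(X(h)-X(0))^2\rangle\le\eta^2$ for $0\le h\le\delta$, and put $n_0=\lceil\ell/\delta\rceil$. For a prime $p\ge11$ let $\zeta=e^{2\pi i/p}$ and
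$$
L=\Big\{y\in\mathbb R^{\mathbb Z_p}:\ \sum_jy_j=\sum_j\zeta^jy_j=0\Big\}.\tag{5.3}
$$
The *orbit* of $y$ is the finite set of sequences obtained from it by cyclic shifts, reversal and overall sign change. Call $y\in L$ *rigid* if every element of $L$ whose entries all belong to $\{\pm y_j:j\in\mathbb Z_p\}$ lies in the orbit of $y$. The Appendix shows that rigid sequences are dense in $L$.

We claim that for some $p$ there is a rigid $y\in L$ with the following two properties.

(i) $|y_j|\le2r$ for all $j$, and $p^{-1}\sum_j(y_{j+1}-y_j)^2\le2\eta^2$.

(ii) For $i$ uniform in $\mathbb Z_p$, the window $(y_{i+j})_{|j|\le n_0}$ can be coupled with $(X(j\delta))_{|j|\le n_0}$ so that their mean distance in the maximum norm is at most $\eta$.

To see this, string together independent copies of the block $(X(\delta),\dots,X(B\delta))$, cut at length $p$, and close the sequence cyclically. As $p\to\infty$, the empirical law of its windows converges, by the law of large numbers, to a law within total variation distance $2n_0/B$ of that of the window of $X$. Since $\langle X\rangle=0$, the coefficients $p^{-1}\sum_j y_j$ and $p^{-1}\sum_j\zeta^{\pm j}y_j$ have mean square at most $r^2B/p$. Projection onto $L$ thus changes all entries by $o(1)$ in probability.

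Taking $B$ and then $p$ large gives an element of $L$ satisfying (i) and (ii) with strict inequalities. A small perturbation makes it rigid.

**The energy.** Take
$$
\Pi(\mu)=\prod_j(\mu^2-y_j^2)^2,\qquad\Lambda=\Big\{\frac{2\pi n}{p\delta}:\ |n|\le\Omega,\ \ n\not\equiv0,\pm1\ ({\rm mod}\ p)\Big\}.\tag{5.4}
$$
For any $z$ with frequencies in $\Lambda$ and any $t$, the sequence $(z(t+j\delta))_{j\in\mathbb Z_p}$ lies in $L$. For $\beta>0$ put
$$
\mathcal E(z)=\beta q(z)+\overline{W(z)},\qquad q(z)=\frac1\delta\int_0^\delta\Delta(h)^2\,dh,\qquad\Delta(h)^2=\overline{(z(t+h)-z(t))^2}.\tag{5.5}
$$
This has the form (4.1), with $k(\lambda)=(2\beta/\delta)\int_0^\delta|e^{i\lambda h}-1|^2dh$.

The step function $t\mapsto y_{\lfloor t/\delta\rfloor}$ has $q\le\eta^2$ by (i), and $\Pi$ vanishes on it. Its Fourier coefficients vanish for $n\equiv0,\pm1$, because $y\in L$. Its Fejér mean of degree $\Omega$ therefore has frequencies in $\Lambda$. This mean is bounded by $2r$, has $q\le\eta^2$, and has $\overline\Pi\to0$ as $\Omega\to\infty$.

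Given $\beta$, we can thus choose $\Omega$ and the accuracy in (5.2) so that $\min\mathcal E\le2\beta\eta^2$. Every minimizer $z$ then satisfies
$$
q(z)\le2\eta^2,\qquad\overline{\Pi(z)}\le2\beta\eta^2/c.\tag{5.6}
$$

Let $Y(t)=z(t+t_0)$, with $t_0$ uniform on $[0,p\delta]$. We compare $\rho_Y$ with $\rho_X$ in three steps.

First we move the times to the grid $\delta\mathbb Z$. The function $\Delta$ is even and subadditive, so for $0\le h\le\delta$
$$
\Delta(h)\le\frac1\delta\int_0^\delta\big[\Delta(h')+\Delta(h-h')\big]dh'\le(1+\sqrt2)\sqrt{q(z)}\le4\eta.\tag{5.7}
$$
Rounding the times $t_i$ down therefore changes an expectation in (1.5) by at most $4\ell\eta$ for $Y$, and by at most $\ell\eta$ for $X$.

Next, the continuous function $y'\mapsto p^{-1}\sum_j\Pi(y'_j)$ on $L$ tends to infinity at infinity. By rigidity it vanishes only on the orbit of $y$. Its mean at the random point $(Y(j\delta))_{j\in\mathbb Z_p}$ is $\overline{\Pi(z)}$. Fix $\beta$ small, depending only on $y$, $c$ and $\eta$. By (5.6) and Markov's inequality, this point is then within $\eta$ of the orbit, in the maximum norm, with probability at least $1-\eta$. Replacing it by a nearest point of the orbit costs at most $\ell\eta+2\eta$.

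Finally, the law of $(Y(j\delta))$ is invariant under cyclic shifts. We may therefore apply an independent uniform shift both to it and to the nearest point. The latter then becomes a mixture of uniform shifts of the four sequences $\pm y_{\pm j}$. By (ii) and the two symmetries of $X$, replacing any of these by $X$ costs at most $\ell\eta$.

Altogether
$$
d_\ell(\rho_Y,\rho_X)\le9\ell\eta.\tag{5.8}
$$
A stationary process whose paths minimize $\mathcal E$ is a mixture of such processes $Y$, so it also obeys (5.8). Take $9\ell\eta<\epsilon/2$ and apply the reduction of Section IV with tolerance $\epsilon/2$. This proves (4.).

## Appendix

**A flat effective potential.** We construct the function $G$ of (5.1). Put
$$
\psi(x)=W_0''(x)+2=120x^2+60x^4,\qquad b(x)=\sigma(x-2).
$$
On $[0,4]$ we have $b(x)=\pi^{-1}x^{1/2}(1-x/4)^{1/2}$. Let $\star$ denote convolution on the half line. We first solve $b\star h=\psi$ on $[0,1]$.

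The function $b_1=x^{-1/2}\star b=\frac x2+O(x^2)$ is analytic for $|x|<4$. Also $\psi_1=x^{-1/2}\star\psi=128x^{5/2}+{\rm const}\cdot x^{9/2}$. The Volterra equation of the second kind
$$
\tfrac12h+b_1''\star h=\psi_1''\tag{A.1}
$$
has a continuous solution on $[0,1]$, and $h(x)=960x^{1/2}+O(x)$. Integrating twice gives $b_1\star h=\psi_1$. Convolve with $x^{-1/2}$, use $x^{-1/2}\star x^{-1/2}=\pi$, and differentiate. This gives $b\star h=\psi$.

Choose $0<r_1\le1$ with $0\le h\le1$ on $[0,r_1]$, and $r>0$ with $3r\le\min\{r_1,\psi(r_1)\}$. Let $\tilde h$ be continuous on $\mathbb R$, equal to $h$ on $[0,2r]$, between $0$ and $h$ on $[2r,3r]$, and zero elsewhere. Then $b\star\tilde h=\psi$ on $[0,2r]$, and $b\star\tilde h\le\psi$ on $[0,r_1]$. Beyond $r_1$ we have $b\star\tilde h\le3r\le\psi$.

Set $G(\mu)=2-\tilde h(|\mu|-2)$. For $x\ge0$ the part of $\tilde h$ placed at $\mu\le-2$ does not contribute to $G*\sigma$, so
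$$
W_0''+G*\sigma=\psi-b\star\tilde h.\tag{A.2}
$$
Since the left side is even, (5.1) follows.

**Density of rigid sequences.** Consider the finitely many linear maps $(Ay)_j=\varepsilon_j\,y_{\pi(j)}$, where $\varepsilon_j=\pm1$ and $\pi$ is any map from $\mathbb Z_p$ to itself. For each of them, $\{y\in L:Ay\in L\}$ is a subspace of $L$. Removing those subspaces that are proper leaves a dense set. It therefore suffices to show that $AL\subset L$ forces $\varepsilon_j$ to be constant and $\pi(j)=\pm j+{\rm const}$.

Suppose $AL\subset L$, and put
$$
c_k=\sum_{j:\,\pi(j)=k}\varepsilon_j\zeta^j.\tag{A.3}
$$
The functional $\sum_kc_ky_k=\sum_j\zeta^j(Ay)_j$ vanishes on $L$. Hence $c_k=F(\zeta^k)$ for some $F(u)=F_1u+F_0+F_{-1}u^{-1}$.

Assume first that $F=0$. On a nonempty fiber of $\pi$, (A.3) is then a vanishing signed sum of distinct $p$th roots of unity. The minimal polynomial of $\zeta$ is $1+u+\dots+u^{p-1}$, so the fiber is all of $\mathbb Z_p$ and the signs are equal. Then $Ay$ is the constant sequence $\pm y_k$ for a fixed $k$, and $AL\subset L$ forces $y_k=0$ throughout $L$. This is impossible, because $L$ is nonzero and shift invariant.

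So $F\ne0$, and $F$ has at most two zeros on the unit circle. At most two fibers of $\pi$ are therefore empty, and so at most two have more than one element. Thus $|F(\zeta^k)|=1$ for at least $p-4\ge5$ values of $k$. The trigonometric polynomial $|F|^2-1$ has degree at most two, so it vanishes identically.

It follows that no fiber is empty, so $\pi$ is a bijection. Also $F$ is a monomial, since otherwise its two extreme coefficients would produce a nonconstant term in $|F|^2$. We conclude that
$$
\varepsilon_j\zeta^j=F_e\,\zeta^{e\pi(j)}\quad\text{for all }j,\qquad\text{with some }e\in\{0,1,-1\}.\tag{A.4}
$$
Taking $p$th powers shows that $\varepsilon_j=F_e^{\,p}$ is constant. Then $j-e\pi(j)$ is constant modulo $p$. Hence $e=\pm1$ and $\pi(j)=\pm j+{\rm const}$, as required.
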